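\documentclass[11pt,letterpaper]{article}
\usepackage{hyperref,fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tA}{\widetilde{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inc}{inc}

\title{Higher-Order Cycle Consistency and the\\ Double Cover of the Alternating Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order group synchronization asks for group elements on the nodes of a hypergraph that explain relative measurements on its hyperedges. The CHMP algorithm of Duncan and Kileel judges these measurements by their consistency around higher-order cycles. In this paper, we ask which data pass every such check. First, we show that on the complete \(3\)-uniform hypergraph with \(m\) nodes, these data are classified by homomorphisms from the double cover of the alternating group \(A_m\). Each nontrivial homomorphism gives data on which CHMP reports no corruption, although no assignment explains more than a \(1/(m-2)\) fraction of the hyperedges. Then, we show that the effect persists for a fixed group as \(m\) grows. The worst-case ratio of the fraction of unexplained hyperedges to the fraction of inconsistent cycles has order \(N\) for \(S_N\) and order \(d\) for \(SO(d)\), whereas for pairwise data it is at most \(1\). Finally, we extend the classification to dense and random hypergraphs, and we show that triples are exceptional: for every other hyperedge size, cycles of any given order certify synchronizability on large complete hypergraphs over every group.
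\end{abstract}

\section{Introduction}

Group synchronization recovers elements \(g_1,\dots,g_m\) of a group \(G\) from measurements of the ratios \(g_ig_j^{-1}\). Duncan and Kileel \cite{DK} extended the problem to measurements on \(n\)-tuples, with triples of cameras and of cryo-EM images as the main examples. Their algorithm, Cycle-Hyperedge Message Passing (CHMP), builds on the pairwise method of Lerman and Shi \cite{LS}. It multiplies the measurements around short higher-order cycles and estimates the corruption of each hyperedge from the distances of these products to the identity.

In this paper, we ask what these products cannot see: \textit{which data are consistent on every higher-order cycle?} For pairs, the answer is the synchronizable data. For triples there are other solutions, even when every triple is measured, and a single finite group describes all of them.

\subsection{A Motivating Example and Earlier Work}\label{subsec:example}

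Let \(G=S_m\), and let each triple \(\{a,b,c\}\) report the transpositions
\[
    (g_a,g_b,g_c)=\big((b\,c),\,(c\,a),\,(a\,b)\big).
\]
The reported ratios are \(g_ag_b^{-1}=g_bg_c^{-1}=(a\,b)(b\,c)\). Around a cycle with hyperedges \(\{v_i,v_{i+1},v_{i+2}\}\), the product \(\prod_i(v_i\,v_{i+1})(v_{i+1}\,v_{i+2})\) telescopes to the identity. So CHMP assigns corruption level zero to every hyperedge at every iteration. Yet any two triples that share a pair disagree about that pair.

The closest earlier result is \cite[Theorem 3.5]{DK}, which says that data are synchronizable if and only if all cycles of order one are consistent. Criteria based on cycles of higher order are left there for future work. The recovery guarantees of \cite{DK} assume that most cycles through each hyperedge are otherwise uncorrupted, so the example does not contradict them. It shows that the cycle products cannot confirm this assumption.

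For pairwise data, the obstruction to synchronizability is a representation of the fundamental group of the graph \cite{GBM}. On a complete graph, triangles detect it with no loss. Propagating from a random vertex leaves unexplained, on average, a fraction of edges no larger than the fraction of inconsistent triangles. This is the standard argument for coboundary expansion of the simplex \cite{LM,DM}. The cycles used by CHMP are known in combinatorics as tight cycles. We study them through functions on \((n-1)\)-tuples, which are analogous to the colorings used for Tur\'an problems in \cite{KLP,Sankar}. Our group-theoretic tools are Carmichael's presentation of \(A_m\) \cite{Car} and its lift to the double cover \cite{GKKL}.

\subsection{Contribution of This Work}

Our results are as follows.
\\
\textbf{Classification of cycle-consistent triples:} Theorem \ref{thm:main} describes all triple-wise data on the complete hypergraph that are consistent on every \(2\)-cycle, for an arbitrary group. For \(m\geq5\), all such data are synchronizable if and only if \(G\) contains neither \(A_m\) nor its double cover.
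\\
\textbf{Sharp analysis of the cycles used by CHMP:} Theorem \ref{thm:short} shows that one comparison of two overlapping triples supplies what these cycles miss. Over \(SO(3)\), the cycles suffice on their own exactly when \(m\geq7\). Theorem \ref{thm:sound} determines, up to absolute constants, the factor by which they can understate the amount of corruption.
\\
\textbf{Other orders and hypergraphs:} Theorem \ref{thm:orders} shows that on complete hypergraphs with \(m\geq17\), triples are the only case in which higher-order cycles fail. Theorem \ref{thm:dense} extends the classification to dense and random hypergraphs, and gives the sharp codegree threshold for solvable groups.

\section{Cycle Consistency Problem Setup}

Section \ref{subsec:cycles} recalls the definitions of \cite{DK}. Section \ref{subsec:cover} introduces the group that appears in the classification. Throughout, \(G\) is an arbitrary group and permutations are composed from right to left.

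\subsection{Potentials and Cycles}\label{subsec:cycles}

Let \(\mathcal H(V,H)\) be an \(n\)-uniform hypergraph on \(V=[m]\), and let \(K_m^{(n)}\) denote the complete one. A \textit{hyperedge potential} \(\phi\) assigns to each \(h\in H\) a function \(g_h:h\to G\), up to right multiplication by a constant. It is determined by the ratios
\(\gamma_h(a,b)=g_h(a)g_h(b)^{-1}\).
A \textit{vertex potential} \(\rho:V\to G\) is \textit{compatible} with \(h\) if \(\gamma_h(a,b)=\rho(a)\rho(b)^{-1}\) for all \(a,b\in h\). We call \(\phi\) \textit{synchronizable} if some \(\rho\) is compatible with every hyperedge. A set of vertices is synchronizable if the restriction of \(\phi\) to it is.

A \textit{\(k\)-cycle} \(C\) of length \(l\) consists of distinct vertices \(v_1,\dots,v_l\) and hyperedges \(h_i\supseteq\{v_i,\dots,v_{i+k}\}\), with indices modulo \(l\). Hyperedges may repeat. The cycle is \textit{consistent} if
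\[
    \Phi_j(C):=\prod_{i=1}^l\gamma_{h_i}(v_{i+j-1},v_{i+j})=1\qquad\text{for }j=1,\dots,k.
\]
CHMP uses the set \(\mathcal C^{n-1}_{n+1}\) of \((n-1)\)-cycles of length \(n+1\). Its estimates are weighted averages of the distances from \((\Phi_j(C))_j\) to the identity, so they vanish when all these cycles are consistent.

\begin{definition}[Certifying Cycles]
A set of cycles \textbf{certifies} over \(G\) if every \(G\)-valued hyperedge potential that is consistent on these cycles is synchronizable.
\end{definition}

\begin{lemma}\label{lem:overlap}
Let \(n\geq3\). A hyperedge potential on \(K_m^{(n)}\) is synchronizable if any two hyperedges with \(n-1\) common vertices give the same ratios on those vertices.
\end{lemma}
\begin{proof}
The hyperedges containing \(a\) and \(b\) are connected by exchanges of one vertex, so \(\gamma_h(a,b)=\gamma(a,b)\) does not depend on \(h\). Any three vertices lie in a hyperedge, so \(\gamma(a,b)=\gamma(a,1)\gamma(b,1)^{-1}\).
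\end{proof}

Now let \(k=n-1\). A \textit{walk} is a sequence of vertices in which any \(n\) consecutive terms form a hyperedge. It runs from its first \(k\)-tuple to its last, and its \textit{value} is \(\prod_i\gamma_{\{v_i,\dots,v_{i+k}\}}(v_i,v_{i+1})\). Thus \(\Phi_1(C)\) is the value of a closed walk. A \textit{tuple potential} for \(\phi\) is a \(G\)-valued function \(F\) on ordered \(k\)-tuples of distinct vertices such that
\begin{equation}\label{eq:tuple}
    \gamma_h(v_1,v_2)=F(v_1,\dots,v_{n-1})\,F(v_2,\dots,v_n)^{-1}
\end{equation}
for every ordering \(v_1,\dots,v_n\) of every hyperedge \(h\). If \(F\) exists, then every closed walk has value \(1\). We may multiply \(F\) on the right by any constant.

For \(n=3\), write \([abc]=\gamma_{\{a,b,c\}}(a,b)\). A family of elements \([abc]\) comes from a hyperedge potential if and only if
\begin{equation}\label{eq:local}
    [abc][bac]=1\quad\text{and}\quad[abc][bca][cab]=1.
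\end{equation}
For a \(2\)-cycle \(C\), the element \(\Phi_2(C)^{-1}\) is conjugate to \(\Phi_1\) of the reversed cycle. Hence consistency is unchanged by rotating or reversing a cycle, and it suffices to check \(\Phi_1\) in both directions.

\subsection{The Double Cover of the Alternating Group}\label{subsec:cover}

In the real Clifford algebra with anticommuting generators \(e_1,\dots,e_s\) and \(e_a^2=1\), put
\[
    f_{ab}=\frac{e_a-e_b}{\sqrt2},\qquad
    w_{abc}=f_{ab}f_{ac}=\frac{1+e_ae_b+e_be_c+e_ce_a}{2}.
\]
For distinct indices, direct computation gives
\begin{equation}\label{eq:clifford}
    f_{ab}^2=1,\quad f_{ab}f_{bc}f_{ab}=-f_{ac},\quad (f_{ab}f_{cd})^2=-1,\quad w_{abc}=w_{bca},\quad w_{abc}^3=-1.
\end{equation}
For \(s\geq4\), let \(\tA_s\) be the group of products of an even number of the \(f_{ab}\). This is Schur's double cover \cite{Schur}: the rule \(f_{ab}\mapsto(a\,b)\) maps \(\tA_s\) onto \(A_s\) with kernel \(\{\pm1\}\). For \(s\geq5\), every proper normal subgroup of \(\tA_s\) lies in \(\{\pm1\}\). The group \(\tA_4\cong SL(2,3)\) has the nontrivial quotients \(\tA_4\), \(A_4\) and \(\mathbb Z/3\mathbb Z\).

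Carmichael \cite{Car} proved that the \(3\)-cycles \(\sigma_i=(1\,2\,i)\) give the presentation
\begin{equation}\label{eq:carmichael}
    A_s=\langle\sigma_3,\dots,\sigma_s\mid\sigma_i^3=(\sigma_i\sigma_j)^2=1\text{ for }i\neq j\rangle.
\end{equation}
The following lift appears in \cite[Proposition 4.2]{GKKL}. We include a proof in order to identify the generators.

\begin{lemma}\label{lem:presentation}
For \(s\geq4\), the elements \(x_c=w_{12c}\) give the presentation
\begin{equation}\label{eq:lift}
    \tA_s=\langle x_3,\dots,x_s\mid x_dx_cx_d=x_c^2\text{ for }c\neq d\rangle.
\end{equation}
A homomorphism from \(\tA_s\) that sends some \(w_{abc}\) to \(1\) is trivial.
\end{lemma}
\begin{proof}
Let \(J\) be the group with this presentation. The relations are equivalent to \(x_c^3=(x_cx_d)^2\). By \eqref{eq:clifford}, both sides equal \(-1\) when \(x_c=w_{12c}\), because \(w_{12c}w_{12d}=-f_{2c}f_{1d}\). The subgroup generated by the \(w_{12c}\) contains \(-1\) and projects onto \(A_s\). So \(J\) maps onto \(\tA_s\).

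Any two generators \(x,y\) of \(J\) satisfy \(x^3=(xy)^2=y^3\). Hence all generators have the same cube \(z\), which is central. The conjugates \(i=xy\), \(j=yx\) and \(k=x^{-1}yx^2\) satisfy \(i^2=j^2=k^2=z\) and \(ijk=z^2\). Thus \((ij)^2=z^3\) and \(jij^{-1}=i^{-1}z^2\). Squaring the last equation gives \(z^2=1\). By \eqref{eq:carmichael}, \(|J|\leq s!=|\tA_s|\), which proves \eqref{eq:lift}.

If \(x_d\) is sent to \(1\), the relations send every \(x_c\) to \(1\). The claim for \(w_{abc}\) follows by relabeling.
\end{proof}

\begin{definition}[Alternating Rank]
The \textbf{alternating rank} \(r(G)\) is the supremum of all \(s\geq4\) for which there is a nontrivial homomorphism \(\tA_s\to G\). If there is no such \(s\), set \(r(G)=3\).
\end{definition}

By Lemma \ref{lem:presentation}, restriction gives a nontrivial homomorphism \(\tA_s\to G\) for every \(4\leq s\leq r(G)\). Solvable groups have \(r(G)\leq4\). Table \ref{tbl:rank} lists the groups most often used in synchronization. The entry for \(S_N\) follows by comparing orders, and the entry for \(SO(3)\) from the list of finite rotation groups. The entry for \(SO(d)\) is the classical fact that, for \(s\geq6\), the smallest nontrivial real representation of \(\tA_s\) has dimension \(s-1\) \cite{Schur,Atlas}.

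\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\(G\)&\(\mathbb Z/2\mathbb Z,\ \mathbb R^d\)&\(SO(2)\)&\(SO(3),\ SE(3)\)&\(SO(d),\ d\geq4\)&\(S_N,\ N\geq4\)\\ \hline
\(r(G)\)&\(3\)&\(4\)&\(5\)&\(d+1\)&\(N\)\\ \hline
\end{tabular}
\caption{Alternating ranks of common groups.}\label{tbl:rank}
\end{table}

\section{Classification of Cycle-Consistent Triples}

Section \ref{subsec:twisted} states the main theorem. Section \ref{subsec:equi} classifies tuple potentials, and Section \ref{subsec:walks} constructs a tuple potential from short cycles and completes the proof.

\subsection{Twisted Potentials}\label{subsec:twisted}

\begin{definition}[Twisted Potential]
Given \(\rho:V\to G\) and a homomorphism \(\theta:\tA_m\to G\), the \textbf{twisted potential} of \((\rho,\theta)\) is
\begin{equation}\label{eq:twisted}
    [abc]=\rho(a)\,\theta(f_{ab}f_{bc})\,\rho(b)^{-1}.
\end{equation}
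\end{definition}

The example in Section \ref{subsec:example} has \(\rho=1\) and \(\theta\) equal to the projection onto \(A_m\). By \eqref{eq:clifford}, two overlapping hyperedges of a twisted potential differ by
\begin{equation}\label{eq:flux}
    [abc][abd]^{-1}=\rho(a)\,\theta(w_{acd})\,\rho(a)^{-1}.
\end{equation}
Replacing \((\rho,\theta)\) by \((\rho g,g^{-1}\theta g)\) does not change \eqref{eq:twisted}, so we may normalize \(\rho\) to be \(1\) at any chosen vertex.

\begin{theorem}\label{thm:main}
Let \(m\geq4\). For a \(G\)-valued hyperedge potential \(\phi\) on \(K_m^{(3)}\), the following are equivalent.
\begin{enumerate}
\item[(i)] Every \(2\)-cycle is consistent.
\item[(ii)] Every \(2\)-cycle of length \(4\) is consistent and, if \(m\geq5\), so is at least one of length \(5\).
\item[(iii)] \(\phi\) is the twisted potential of some pair \((\rho,\theta)\).
\end{enumerate}
Every pair \((\rho,\theta)\) defines such a potential, and \(\phi\) determines the pair once \(\rho(1)=1\). The potential is synchronizable if and only if \(\theta\) is trivial. In particular, the \(2\)-cycles of \(K_m^{(3)}\) certify over \(G\) if and only if \(m>r(G)\).
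\end{theorem}

\subsection{Equiangular Triples}\label{subsec:equi}

For a group-valued function \(F\) on ordered pairs, define the \textit{angle}
\(\omega(abc)=F(a,b)^{-1}F(a,c)\).
Angles always satisfy \(\omega(acb)=\omega(abc)^{-1}\) and \(\omega(abc)\omega(acd)=\omega(abd)\). Call a triple \textit{equiangular} if \(\omega(abc)=\omega(bca)=\omega(cab)\).

Put \([abc]=F(a,b)F(b,c)^{-1}\). The second equation in \eqref{eq:local} then holds automatically, and the first becomes \(\omega(bca)=\omega(abc)\). So \textit{\(F\) is the tuple potential of some hyperedge potential if and only if every hyperedge is equiangular.}

\begin{lemma}\label{lem:equi}
Let \(F\) be a \(G\)-valued function on the ordered pairs of \([s]\), where \(s\geq4\). Suppose every triple meeting \(\{1,2\}\) is equiangular. Then there is a homomorphism \(\theta:\tA_s\to G\) with \(\omega(abc)=\theta(w_{abc})\) for all distinct \(a,b,c\). Consequently all triples are equiangular, and \(F(a,b)F(b,c)^{-1}\) is a twisted potential.
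\end{lemma}
\begin{proof}
Put \(x_c=\omega(12c)\). For distinct \(c,d\geq3\) we have \(\omega(21c)=x_c^{-1}\), and hence
\begin{equation}\label{eq:words}
    \omega(1cd)=x_c^{-1}x_d,\qquad\omega(2cd)=x_cx_d^{-1}.
\end{equation}
The identity \(\omega(c12)\omega(c2d)=\omega(c1d)\) now reads \(x_c\cdot x_dx_c^{-1}=x_d^{-1}x_c\), that is, \(x_dx_cx_d=x_c^2\). Lemma \ref{lem:presentation} gives \(\theta\) with \(\theta(w_{12c})=x_c\).

Equation \eqref{eq:words} and equiangularity express every angle of a triple meeting \(\{1,2\}\) as a word in the \(x_c\). The identity \(\omega(cde)=\omega(c1d)^{-1}\omega(c1e)\) does the same for the remaining angles. The \(w_{abc}\) are the angles of the function \(f\), for which all triples are equiangular, so they are the same words in the \(w_{12c}\). Thus \(\omega(abc)=\theta(w_{abc})\).

It follows that \(\rho(a):=F(a,b)\theta(f_{ab}f_{12})\) does not depend on \(b\). Therefore
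\[
    F(a,b)F(b,c)^{-1}=\rho(a)\,\theta(f_{12}f_{ab}f_{bc}f_{12})\,\rho(b)^{-1}.
\]
This is the twisted potential of \(\rho\) and the homomorphism \(x\mapsto\theta(f_{12}xf_{12})\).
\end{proof}

\subsection{From Short Cycles to Closed Walks}\label{subsec:walks}

Call a set of vertices of \(K_m^{(3)}\) \textit{clean} if every \(2\)-cycle of length \(4\) inside it is consistent. The next lemma treats a walk as a sequence of moves in a sliding puzzle, in the spirit of \cite{Wilson}.

\begin{lemma}\label{lem:puzzle}
Let \(S=\{\pi_1,\dots,\pi_s\}\) be clean, with \(s\geq4\). There is a homomorphism \(\psi\) from the alternating group on \(\{3,\dots,s\}\) to \(G\) with the following properties.
\begin{enumerate}
\item[(a)] For \(5\leq l\leq s\), the cycle \((\pi_1,\pi_2,\pi_3,\pi_4,\pi_l)\) has \(\Phi_1=\psi((4\,3\,l))\).
\item[(b)] If \(\psi\) is trivial, then \(\phi\) has a tuple potential on \(S\).
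\end{enumerate}
\end{lemma}
\begin{proof}
Let \(\Omega\) be the set of bijections \(\nu:[s]\to S\). For \(3\leq i\leq s\), define a permutation of \(\Omega\times G\) by
\[
    X_i:(\nu,g)\longmapsto(\nu\sigma_i,\ g\,[\nu_1\nu_2\nu_i]),\qquad\sigma_i=(1\,2\,i).
\]
Suppose \(\nu\) has \(a,b,c,d\) in positions \(1,2,i,j\). Applying \(X_i\) three times restores \(\nu\) and multiplies \(g\) by \([abc][bca][cab]=1\). Applying \(X_i,X_j,X_i,X_j\) restores \(\nu\) and multiplies \(g\) by \([abc][bcd][cda][dab]\), which is \(1\) because \(S\) is clean. By \eqref{eq:carmichael}, the \(X_i\) define a right action of \(A_s\).

Starting from the ordering \(\pi\), a word in the \(\sigma_i\) traces a walk from \((\pi_1,\pi_2)\): the letter \(\sigma_i\) appends the vertex currently in position \(i\). Every walk in \(S\) from this pair arises in this way. Since the \(X_i\) define an action, the value of the walk depends only on the element \(\sigma\in A_s\) that the word represents. Call this value \(\kappa(\sigma)\). The walk is closed if and only if \(\sigma\) fixes \(1\) and \(2\).

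Follow a closed walk representing \(\sigma\) by a closed walk representing \(\sigma'\). The second walk now starts from the ordering \(\pi\sigma\), so each of its letters \(\sigma_i\) must be replaced by \(\sigma_{\sigma^{-1}(i)}=\sigma^{-1}\sigma_i\sigma\). The concatenation therefore represents \(\sigma'\sigma\), and \(\kappa(\sigma'\sigma)=\kappa(\sigma)\kappa(\sigma')\). Hence \(\psi(\sigma):=\kappa(\sigma^{-1})\) is a homomorphism on the stabilizer of \(1\) and \(2\). The cycle in (a) is traced by \(\sigma_3\sigma_4\sigma_l\sigma_3\sigma_4=(3\,4\,l)\), which proves (a).

Since \(A_s\) is \(2\)-transitive, any two ordered pairs are joined by a walk. If \(\psi\) is trivial, all closed walks at \((\pi_1,\pi_2)\) have value \(1\). Then all walks from \((a,b)\) to \((\pi_1,\pi_2)\) have the same value \(F(a,b)\), and \(F\) satisfies \eqref{eq:tuple}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
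Clearly (i) implies (ii). Assume (ii), and order the vertices so that the consistent cycle of length \(5\) comes first. Then \(\psi\) sends a \(3\)-cycle to \(1\), so it is trivial. If \(m=4\), its domain is already trivial. Lemmas \ref{lem:puzzle} and \ref{lem:equi} now give (iii).

Given any \((\rho,\theta)\), put \(F(a,b)=\rho(a)\theta(f_{ab}f_{12})\). Its angles are \(\theta(f_{12}w_{abc}f_{12})\), so every triple is equiangular. Thus \eqref{eq:twisted} is a hyperedge potential with tuple potential \(F\), and (i) holds.

If \(\rho(1)=1\), then \eqref{eq:flux} determines \(\theta\) on the generators \(w_{12c}\), and \eqref{eq:twisted} then determines \(\rho\). A synchronizable potential is a twisted potential with trivial \(\theta\), so the remaining claims follow from this uniqueness.
\end{proof}

\section{Analysis of the Cycles Used by CHMP}

For triples, CHMP uses only the cycles in \(\mathcal C^2_4\). Section \ref{subsec:exact} treats data on which all of these are consistent, and Section \ref{subsec:approx} treats data on which most are. For a hyperedge potential \(\phi\) on \(K_m^{(3)}\), define
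\begin{align*}
    \dist(\phi)&=\min_\rho\ \text{(fraction of hyperedges not compatible with \(\rho\))},\\
    \inc(\phi)&=\text{fraction of cycles in \(\mathcal C^2_4\) that are not consistent}.
\end{align*}

\subsection{Exact Consistency}\label{subsec:exact}

\begin{theorem}\label{thm:short}
On \(K_m^{(3)}\) with \(m\geq4\), the following hold.
\begin{enumerate}
\item[(a)] Suppose \(\inc(\phi)=0\). If \([abc]=[abd]\) for even one choice of distinct \(a,b,c,d\), then \(\phi\) is synchronizable. Otherwise, \(\dist(\phi)\geq1-1/(m-2)\).
\item[(b)] \(\mathcal C^2_4\) certifies over \(G\) if \(m\geq r(G)+3\). It does not if \(m\leq r(G)\) or if \(G\) contains \(A_{m-1}\).
\item[(c)] \(\mathcal C^2_4\) certifies over \(SO(3)\) if and only if \(m\geq7\).
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:main}, \(\phi\) is twisted on every \(4\)-set. By \eqref{eq:flux} and Lemma \ref{lem:presentation}, a \(4\)-set with \([abc]=[abd]\) is synchronizable. We show that this spreads to all \(4\)-sets.

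Let \(Q=\{a,b_1,b_2,b_3\}\) be synchronizable and let \(e\notin Q\). The element \(p_i=[ab_ie][ab_ib_j]^{-1}\) does not depend on \(j\neq i\). Let \((\rho,\theta)\) describe \(\phi\) on \(\{a,b_i,b_j,e\}\), with \(\rho(a)=1\). By \eqref{eq:flux},
\[
    p_i=\theta(w_{aeb_j}),\qquad p_j=\theta(w_{aeb_i}),\qquad[aeb_i][aeb_j]^{-1}=\theta(w_{ab_ib_j})=p_j^{-1}p_i.
\]
The first two equations show that \(p_1,p_2,p_3\) satisfy \eqref{eq:lift}. So there is a homomorphism \(\tA_5\to G\) with \(x_{i+2}\mapsto p_i\). Multiplying the third equation over \((i,j)=(1,2),(2,3),(3,1)\) gives
\[
    p_2^{-1}p_1\,p_3^{-1}p_2\,p_1^{-1}p_3=1.
\]
The corresponding element of \(\tA_5\) projects to \(((1\,4)(1\,3)(1\,5))^2\neq1\) in \(A_5\). The kernel of the homomorphism is therefore not contained in \(\{\pm1\}\), so all \(p_i=1\). Hence each set \(\{a,b_i,b_j,e\}\) is synchronizable. Since \(a\in Q\) was arbitrary, we may exchange vertices one at a time and reach every \(4\)-set. Lemma \ref{lem:overlap} shows that \(\phi\) is synchronizable.

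If instead all overlaps disagree, no two hyperedges compatible with a given \(\rho\) share a pair. There are then at most \(\binom m2/3=\binom m3/(m-2)\) of them.

(b) Let \(m\geq r(G)+3\) and \(\inc(\phi)=0\). The homomorphism \(\psi:A_{m-2}\to G\) of Lemma \ref{lem:puzzle} is trivial, so \(\phi\) is twisted, and its \(\theta\) is trivial too. The case \(m\leq r(G)\) follows from Theorem \ref{thm:main}.

For the last case, choose \(\alpha_a\in A_m\) with \(\alpha_a(a)=m\), and put \([abc]=\alpha_a\,(a\,c\,b)\,\alpha_b^{-1}\). These permutations lie in \(A_{m-1}\) and satisfy \eqref{eq:local}. Cycles of length \(4\) are consistent because \((a\,c\,b)(b\,d\,c)(c\,a\,d)(d\,b\,a)=1\), while \([abc]\neq[abd]\).

(c) Since \(A_5\subset SO(3)\), part (b) covers \(m\leq6\). Let \(m\geq7\), and suppose that \(\inc(\phi)=0\) and \(\phi\) is not synchronizable. The group \(\tA_4\) does not embed in \(SO(3)\), so every homomorphism \(\tA_4\to SO(3)\) sends \(-1\) to \(1\). By (a) and \eqref{eq:flux}, the ratio of any two of the five rotations \([123],\dots,[127]\) has order exactly \(3\). These rotations lift to five unit quaternions with pairwise inner products \(\pm\frac12\).

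Twice their Gram matrix has diagonal entries \(2\) and off-diagonal entries \(\pm1\). If all signs are positive, its determinant is \(6\). Changing the sign of a symmetric pair of entries changes the determinant by a multiple of \(4\). So the determinant is nonzero, which is impossible for five vectors in \(\mathbb R^4\).
\end{proof}

\subsection{Approximate Consistency}\label{subsec:approx}

For a fixed group of finite alternating rank, Theorem \ref{thm:short} rules out exactly consistent corruption once \(m\) is large. The next theorem shows that \(r(G)\) still controls how much corruption can hide behind a few inconsistent cycles.

\begin{theorem}\label{thm:sound}
Let \(G\) be a nontrivial group with \(r=r(G)<\infty\), and let \(m\geq r+3\). Then
\[
    \frac1{300}\cdot\frac{rm}{m-r}\ \leq\ \max_\phi\frac{\dist(\phi)}{\inc(\phi)}\ \leq\ 135\cdot\frac{rm}{m-r},
\]
where the maximum is over the \(G\)-valued potentials on \(K_m^{(3)}\) that are not synchronizable. In particular, for \(m\geq2r\) the maximum is \(\Theta(N)\) for \(S_N\) and \(\Theta(d)\) for \(SO(d)\).
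\end{theorem}
\begin{proof}
For the upper bound, let \(\beta\) be the probability that a uniformly random \(5\)-set is not synchronizable. We first show that \(\dist(\phi)\leq\beta\). Choose random distinct \(a,b,c\), and put \(\rho(a)=1\), \(\rho(b)=[bac]\), and \(\rho(v)=[vab]\) for all other \(v\). For an independent random hyperedge \(h\), let \(S=h\cup\{a,c\}\) if \(b\in h\), and \(S=h\cup\{a,b\}\) otherwise. If \(S\) is synchronizable, then \(\rho\) is compatible with \(h\). The set \(S\) has at most five elements and its law is invariant under permutations of \(V\). Adding random vertices therefore turns it into a uniformly random \(5\)-set, which gives \(\dist(\phi)\leq\beta\).

To bound \(\beta\), fix distinct \(a,b,c,d\) and write \(S_e=\{a,b,c,d,e\}\). Form a graph on the other \(M=m-4\) vertices by joining \(e\) and \(e'\) when \(S_e\cup S_{e'}\) is clean. Let \(B\) be the set of \(e\) for which \(S_e\) is not synchronizable. By Theorem \ref{thm:short}(a), no edge leaves \(B\).

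We claim that every clique \(K\subseteq B\) has at most \(r-2\) vertices. We may assume that \(q=|K|\geq2\). Let \(y_e\) be \(\Phi_1\) of the cycle \((a,b,c,d,e)\). Lemma \ref{lem:puzzle}(a), applied to \(S_e\cup S_{e'}\), gives \(y_e^3=(y_ey_{e'})^2=1\) for distinct \(e,e'\in K\). By \eqref{eq:carmichael}, the \(y_e\) define a homomorphism \(A_{q+2}\to G\). If it is nontrivial, then \(q+2\leq r\).

Otherwise all \(y_e=1\), and each \(S_e\cup S_{e'}\) has a tuple potential by Lemma \ref{lem:puzzle}. Normalize it by \(F(a,b)=1\). Then \(x_e:=\omega(abe)=F(a,e)\) is the value of the walk \(a,e,c,a,b\), so it does not depend on \(e'\). By Lemma \ref{lem:equi}, the \(x_e\) with \(e\in K\) satisfy \eqref{eq:lift}. Also \(x_e\neq1\) by Lemma \ref{lem:presentation}, because \(S_e\) is not synchronizable. We obtain a nontrivial homomorphism \(\tA_{q+2}\to G\), which proves the claim.

By Tur\'an's theorem \cite{Turan}, at least \(|B|^2/(r-2)\) ordered pairs in \(B\times B\) are equal or nonadjacent. So the number of ordered pairs of distinct nonadjacent vertices is at least
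\[
    |B|(M-|B|)+\frac{|B|^2}{r-2}-|B|\ \geq\ |B|\Big(\frac M{r-2}-1\Big).
\]
Divide by \(M(M-1)\leq M^2\) and average over \(a,b,c,d\). A \(6\)-set contains \(45\) cycles of length \(4\) up to rotation and reversal, so
\[
    45\inc(\phi)\geq\mathbb P(\text{a random \(6\)-set is not clean})\geq\beta\Big(\frac1{r-2}-\frac1{m-4}\Big)\geq\beta\,\frac{m-r}{3rm}.
\]
This proves the upper bound.

For the lower bound, first let \(r\geq4\). Take a nontrivial \(\theta:\tA_r\to G\) and a coloring \(\chi:V\to[r]\) whose class sizes differ by at most one. Put \([abc]=\theta(f_{\chi(a)\chi(b)}f_{\chi(b)\chi(c)})\) on triples with three colors, and \([abc]=1\) on all others. A \(4\)-set with four colors is clean and has \([abc]\neq[abd]\). The number of such sets is largest for balanced colorings. Comparing with a uniformly random coloring shows that their fraction is at least \(4!/4^4=3/32\). For each such ordered \(4\)-tuple, any \(\rho\) is incompatible with \(abc\) or with \(abd\). Thus \(\dist(\phi)\geq3/64\).

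Each color class has at most \(2m/r\) vertices, so there are at most \((2m/r)(m-r)\) ordered monochromatic pairs. Every inconsistent cycle contains one, and so
\[
    \inc(\phi)\leq\frac{12(m-r)}{r(m-1)},\qquad
    \frac{\dist(\phi)}{\inc(\phi)}\geq\frac{r(m-1)}{256(m-r)}\geq\frac1{300}\cdot\frac{rm}{m-r},
\]
where the last step uses \(m\geq7\). If \(r=3\), alter one hyperedge of a synchronizable potential. Then \(\dist(\phi)=1/\binom m3\) and \(\inc(\phi)\leq4/\binom m3\), which suffices because \(rm/(m-r)\leq6\).
\end{proof}

\section{Other Orders and Hypergraphs}

Section \ref{subsec:orders} treats all other hyperedge sizes and cycle orders. Section \ref{subsec:dense} treats \(3\)-uniform hypergraphs that are not complete. Both use the following lemma, whose proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:tuple}
Let \(\mathcal H\) be \(n\)-uniform, with \(k=n-1\geq2\) and \(m\geq4k+1\). Suppose that for any two disjoint ordered \(k\)-tuples \(s,t\) there are at least \(k+3\) vertices \(x\) such that \(s\,x\,t\) is a walk. If all \(k\)-cycles are consistent, then \(\phi\) has a tuple potential.
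\end{lemma}

\subsection{Triples Are the Only Exception}\label{subsec:orders}

\begin{theorem}\label{thm:orders}
Let \(1\leq k<n<m\) and \((n,k)\neq(3,2)\). If \((n,k)\) is \((4,3)\) or \((5,4)\), assume that \(m\geq4n-3\). Then the \(k\)-cycles of \(K_m^{(n)}\) certify over every group. For \(n\geq6\), the set \(\mathcal C^{n-1}_{n+1}\) already certifies over every group.
\end{theorem}
\begin{proof}
The case \(k=1\) is \cite[Theorem 3.5]{DK}. In the other cases we verify the hypothesis of Lemma \ref{lem:overlap}. Let \(h,h'\) share \(n-1\) vertices, and let \(b,b'\in h\cap h'\) be distinct.

\textit{Case \(2\leq k\leq n-2\).} Take a cycle on \(k+1\) vertices of \(h\cap h'\) that begins with \(b,b'\) and has hyperedges \(h',h,\dots,h\). Then \(1=\Phi_1=\gamma_{h'}(b,b')\gamma_h(b',b)\).

\textit{Case \(k=n-1\) and \(n\geq6\).} Let \(T=h\cup h'\), with \(h=T\setminus\{x\}\) and \(h'=T\setminus\{y\}\). Write \(\gamma^v\) for \(\gamma_{T\setminus\{v\}}\). Every cyclic ordering of \(T\) satisfies \(\prod_i\gamma^{v_{i-1}}(v_i,v_{i+1})=1\). Since \(|T|\geq7\), we can choose distinct \(p,q,a\in T\setminus\{x,y,b,b'\}\). Compare an ordering that begins \(p,q,x,y,a,b\) with the one obtained by exchanging \(x\) and \(y\). Only four consecutive factors differ, so
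\[
    \gamma^p(q,x)\gamma^q(x,y)\gamma^x(y,a)\gamma^y(a,b)=\gamma^p(q,y)\gamma^q(y,x)\gamma^y(x,a)\gamma^x(a,b).
\]
The same equation holds with \(b'\) in place of \(b\). Multiplying the inverse of the first equation by the second gives \(\gamma^y(b,b')=\gamma^x(b,b')\).

\textit{Case \(k=n-1\) and \(n\in\{4,5\}\).} Lemma \ref{lem:tuple} gives a tuple potential \(F\). For an ordering \(\xi=(v_1,\dots,v_n)\) of a hyperedge \(h\), put
\[
    \mu(\xi)=g_h(v_1)^{-1}F(v_1,\dots,v_{n-1}).
\]
By \eqref{eq:tuple}, \(\mu\) depends only on the cyclic order. Suppose \(v\) has the same successor in two cyclic orders \(\xi,\eta\) of \(h\). Writing both with \(v\) last gives \(\mu(\xi)^{-1}\mu(\eta)=F(\xi\setminus v)^{-1}F(\eta\setminus v)\). Hence
\begin{equation}\label{eq:replace}
    \mu(\xi)^{-1}\mu(\eta)\text{ is unchanged when \(v\) is replaced by a vertex outside \(h\).}
\end{equation}
For a tuple \(Z\) of length \(n-3\geq1\), define
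\[
    t(b,c,d)=\mu(Z,b,c,d)^{-1}\mu(Z,b,d,c)=F(Z,b,c)^{-1}F(Z,b,d).
\]
By \eqref{eq:replace}, this does not depend on \(Z\). Next let \(\xi=(b,c,d,e,\dots)\) and \(\eta=(b,e,c,d,\dots)\). Passing through \((b,c,e,d,\dots)\) gives \(\mu(\xi)^{-1}\mu(\eta)=t(c,d,e)\,t(b,c,e)\). By \eqref{eq:replace}, this does not depend on \(c\). So for distinct \(b,c,c',d,e\),
\[
    t(c',d,e)^{-1}t(c,d,e)=t(b,c',e)\,t(b,c,e)^{-1}=t(b,c',c).
\]
The left side does not involve \(b\), so \(t\) does not depend on its first argument. The left side is therefore \(1\), and \(t\) is identically \(1\). Thus \(\mu\) takes a single value \(\mu_h\) on the orderings of \(h\). Evaluating \(F\) on the orderings of \(h\cap h'\) gives \(g_h(a)\mu_h=g_{h'}(a)\mu_{h'}\) for all \(a\in h\cap h'\), as required.
\end{proof}

\subsection{Dense and Random Hypergraphs}\label{subsec:dense}

In a \(3\)-uniform hypergraph with \(m\geq4\), let \(N(ab)\) be the set of vertices that form a hyperedge with \(a\) and \(b\). The \textit{minimum codegree} is \(\delta=\min|N(ab)|\). Call the hypergraph \textit{\(j\)-extendable} if any \(j\) of the sets \(N(ab)\) have at least five common elements.

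A hypergraph with \(\delta\geq5m/6+1\) is \(6\)-extendable. So is the random hypergraph \(\mathcal H(3,m,p)\) of \cite{DK}, with probability tending to \(1\), when \(p\geq m^{-1/7}\). Indeed, for each of the at most \(m^{12}\) choices of pairs, the number of common elements dominates a binomial variable with mean \((m-12)p^6\).

\begin{theorem}\label{thm:dense}
Let \(\mathcal H\) be a \(3\)-uniform hypergraph on \(m\geq4\) vertices.
\begin{enumerate}
\item[(a)] If \(\mathcal H\) is \(6\)-extendable, the potentials that are consistent on all its \(2\)-cycles are exactly the restrictions of twisted potentials. Its \(2\)-cycles certify over \(G\) if and only if \(m>r(G)\).
\item[(b)] If \(r(G)\leq4\) and \(\delta\geq2m/3+2\), the \(2\)-cycles of \(\mathcal H\) certify over \(G\).
\item[(c)] For every \(m\geq6\) divisible by \(3\), there is an \(\mathcal H\) with \(\delta=2m/3-2\) whose \(2\)-cycles do not certify over any nontrivial group.
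\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}.

\section{Conclusion}

We determined which data are consistent on all higher-order cycles of a large complete hypergraph. For triples, they are the vertex potentials twisted by a homomorphism from \(\tA_m\). For every other hyperedge size, they are the synchronizable data. The alternating rank of \(G\) decides when twists exist, and it gives the order of the factor by which the cycles of CHMP can understate corruption. The effect is strongest in permutation synchronization with at least as many feature points as images, where exact twists exist. In the exactly consistent case, one comparison of overlapping triples detects them.

Several cases remain open. For \(G=S_N\), Theorem \ref{thm:short} does not decide whether \(\mathcal C^2_4\) certifies when \(m=N+2\). For \(n=4,5\), our proof uses cycles longer than those in \(\mathcal C^{n-1}_{n+1}\). For \(SO(3)\), we only locate the codegree threshold between \(2m/3\) and \(5m/6\), up to additive constants. Finally, Theorem \ref{thm:sound} counts inconsistent cycles and so concerns outliers. It would be useful to have an equally sharp bound for small noise, in terms of a bi-invariant metric on \(G\).

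\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:tuple}]
Call \(x\) a \textit{connector} from \(s\) to \(t\) if \(s\,x\,t\) is a walk. A connector can be chosen to avoid any \(k+2\) given vertices. For disjoint \(s,t\), let \(P(s,t)\) be the value of \(s\,x\,t\). Given two connectors \(x,x'\), choose a connector \(y\neq x,x'\) from \(t\) to \(s\). The cycles \(s\,x\,t\,y\) and \(s\,x'\,t\,y\) are consistent. So \(P(s,t)\) does not depend on \(x\), and \(P(t,s)=P(s,t)^{-1}\). For pairwise disjoint \(s,t,u\), choose three connectors that are distinct from each other and from all three tuples. The resulting cycle gives \(P(s,t)P(t,u)=P(s,u)\).

Fix a \(k\)-tuple \(o\), and put \(F(s)=P(s,t)P(t,o)\) for a tuple \(t\) disjoint from \(s\cup o\). By the last identity, two disjoint choices of \(t\) give the same value. At least \(2k+1\) vertices lie outside \(s\cup o\), and the disjointness graph on their \(k\)-tuples is connected. Hence \(F\) is well defined.

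Let \(v_1,\dots,v_n\) be an ordering of a hyperedge \(h\), and put \(s=(v_1,\dots,v_{n-1})\) and \(s'=(v_2,\dots,v_n)\). Choose \(t\) disjoint from \(h\cup o\), a connector \(x\neq v_1\) from \(s'\) to \(t\), and a connector \(y\neq v_n,x\) from \(t\) to \(s\). The cycle \(v_1\cdots v_n\,x\,t\,y\) gives \(\gamma_h(v_1,v_2)P(s',t)P(t,s)=1\). Therefore \(\gamma_h(v_1,v_2)=F(s)F(s')^{-1}\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
In (a) and (b), the hypergraph is \(3\)-extendable. Any \(x\in N(ab)\cap N(bc)\cap N(cd)\) gives a walk \(a,b,x,c,d\). In particular \(m\geq9\). So by Lemma \ref{lem:tuple}, a potential that is consistent on all \(2\)-cycles has a tuple potential \(F\), and every hyperedge is equiangular.

(a) Let \(\{c,d,e\}\) be any triple. Choose \(a\in N(cd)\cap N(ce)\cap N(de)\). Then choose \(b\) that forms a hyperedge with all six pairs in \(\{a,c,d,e\}\). Every triple in \(\{a,b,c,d,e\}\) that meets \(\{a,b\}\) is a hyperedge, so \(\{c,d,e\}\) is equiangular by Lemma \ref{lem:equi}. Applying the same lemma to \(V\) shows that \(\phi\) is the restriction of a twisted potential. Conversely, every such restriction is consistent. If \(\theta\) is nontrivial, then by \eqref{eq:flux} any two hyperedges sharing a pair disagree, so the restriction is not synchronizable.

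(b) Every hyperedge lies in a \(4\)-set \(Q\) whose four triples are hyperedges. The codegrees of the six pairs in \(Q\) sum to more than \(4m\). So some vertex \(v\) forms a hyperedge with at least five of these pairs, and necessarily \(v\notin Q\). At most one triple of \(Q\cup\{v\}\) is not a hyperedge, so Lemma \ref{lem:equi} applies to this set. The resulting homomorphism \(\tA_5\to G\) is trivial because \(r(G)\leq4\). Hence \(F(a,b)=F(a,c)\) for every hyperedge \(\{a,b,c\}\). Since \(N(ab)\cap N(ab')\neq\emptyset\) for all \(b,b'\), the value \(F(a,b)=\rho(a)\) does not depend on \(b\). Then \(\rho\) is compatible with every hyperedge.

(c) We use a variant of Tur\'an's three-part construction. Split \(V\) into equal parts \(V_0,V_1,V_2\), with indices modulo \(3\). Take all triples except those with two vertices in \(V_i\) and one in \(V_{i+1}\). The minimum codegree is \(2m/3-2\). Fix \(g\neq1\). Put \(F(a,b)=g\) if \(a\in V_i\) and \(b\in V_{i+1}\) for some \(i\), and \(F(a,b)=1\) otherwise. A hyperedge \((a,b,c)\in V_0\times V_1\times V_2\) has three angles equal to \(g^{-1}\), and every other hyperedge has trivial angles. So \(F\) defines a hyperedge potential that is consistent on all \(2\)-cycles. For \(a\in V_0\) and \(b\in V_1\), the ratio \([abc]\) equals \(g\) when \(c\in V_1\) and \(1\) when \(c\in V_2\). The potential is therefore not synchronizable.
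\end{proof}

\end{document}
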